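# How Much Chaos Is Enough: Sharp Guarantees for Contrastive Learning via the Intra-class Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmentation overlap theory of Wang et al. (2022) bounds the downstream risk of an InfoNCE minimizer when each class is connected by augmentations and the minimizer aligns positive pairs perfectly. We remove the alignment assumption and determine the worst-case risk. For $K\ge3$ balanced classes with intra-class spectral gap $\gamma$, every local minimizer of the InfoNCE loss over all encoders has mean cross-entropy at most
$$\log\frac{K}{1+(K-1)\min\{\gamma,\gamma_K\}},\qquad \gamma_K\sim\frac{e-1}{K},$$
up to explicit errors in the label noise, the feature dimension and the number of negatives. This value is asymptotically attained for every $\gamma>0$, and for $\gamma\ge\gamma_K$ it equals the supervised optimum. At every temperature, we also find the exact gap at which minimizers become perfectly aligned. Finally, at temperatures below $1/4$, connected classes can give global minimizers whose cross-entropy is at chance level.

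## 1 Introduction

Contrastive learning trains an encoder to match two augmented views of an image against random negatives (Oord et al., 2018). It uses no labels, yet its features support linear classification. Early explanations assumed that the two views are independent given the class (Saunshi et al., 2019). Wang et al. (2022) proposed a weaker mechanism: views of different images in a class overlap, so alignment spreads along chains of overlapping views.

Their guarantee for the optimal encoder assumes that this encoder is perfectly aligned. This is an assumption about the outcome of training, and it can fail. Negatives from the anchor's own class push that class apart, and a weakly connected class does not resist them. Later work allows imperfect alignment, but keeps an alignment or variance term of the learned encoder in the bound (Zhang et al., 2025; Cui et al., 2025; J. Wang et al., 2026). These results leave open what the augmentations alone guarantee.

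We answer this question for the losses studied by Wang et al. (2022). Our contributions are as follows.

- For general encoders, we bound the gap between the two risks linearly in the intra-class variance, in place of its square root (Theorem 4.2).
- Our main result bounds the downstream risk of every local minimizer without any encoder-dependent term (Theorem 4.3). Its leading term is optimal for every spectral gap (Theorem 4.4).
- We give a necessary and sufficient condition for perfect alignment (Theorem 5.1), and show that connectivity can fail to give any guarantee at low temperature (Proposition 5.2).

## 2 Related Work

**Bounds for a Given Encoder.** Saunshi et al. (2019) and Bao et al. (2022) compare contrastive and supervised risks under conditional independence. Wang et al. (2022) drop this assumption at the cost of a variance term. Their journal version (Zhang et al., 2025) allows label noise and $\varepsilon$-alignment, and relates the error to path lengths and eigenvalues of the augmentation graph. The level $\varepsilon$ remains a hypothesis. Cui et al. (2025) use feature distances between views, and J. Wang et al. (2026) use an "internal discrepancy" of the encoder. The $O(1/M)$ rate for the error caused by $M$ negatives appears in Whiteley (2026), and we do not claim it as new.

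**Structure of Minimizers.** HaoChen et al. (2021) obtain guarantees from the augmentation graph alone, but for their spectral loss. Awasthi et al. (2022) show that a regular simplex is optimal for balanced, disjoint classes with conditionally independent views, which is our case $\gamma=1$. Parulekar et al. (2023) obtain cluster-preserving InfoNCE minimizers by restricting the function class. Lee et al. (2025) determine when classes collapse under a mixture of supervised and self-supervised losses, and our extremal example is close to their model. Saunshi et al. (2022) exhibit failures when augmentations are nearly disjoint. In our negative example, every class is a complete graph.

**Techniques.** A Poincaré inequality within clusters is used by HaoChen and Ma (2023). Averaging a second-order optimality condition over random tangent directions comes from the study of low-rank semidefinite programs (Mei et al., 2017). Our new step converts the resulting inequality into a sharp cross-entropy bound.

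## 3 Limitations of Existing Guarantees

Let $p$ be the distribution of augmented samples. Each sample $x$ has a label $y=y(x)\in[K]$, and each class has probability $1/K$, as in the proofs of Wang et al. (2022). The law of the positive pair $(x,x^+)$ is symmetric with marginals $p$. The negatives $x_1^-,\dots,x_M^-$ are independent draws from $p$. Let $\mathcal F$ be the set of all measurable encoders with values in the unit sphere $\mathbb S^{m-1}$. Throughout, $K,M,m\ge2$ and $c=K/(K-1)$.

**Pretraining.** The InfoNCE loss is
$$\mathcal L_{\rm NCE}(f)=\mathbb E\Big[-f(x)^\top f(x^+)+\log\sum_{i=1}^M e^{f(x)^\top f(x_i^-)}\Big].$$
We call $f$ a *local minimizer* if, for some $\delta>0$, no $g\in\mathcal F$ with $\sup_x\|g(x)-f(x)\|\le\delta$ has smaller loss.

**Evaluation.** With $\mu_k=\mathbb E[f(x)\mid y=k]$, the mean cross-entropy is
$$\mathcal L^\mu_{\rm CE}(f)=\mathbb E\Big[-f(x)^\top\mu_y+\log\sum_{k=1}^K e^{f(x)^\top\mu_k}\Big].$$
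It upper bounds the cross-entropy of the best linear head. Let $\mathrm{Err}(f)$ be the probability that $f(x)^\top\mu_k\ge f(x)^\top\mu_y$ for some $k\ne y$. The intra-class variance, alignment error and label noise are
$$V=\mathbb E\|f(x)-\mu_y\|^2,\qquad A=\tfrac12\mathbb E\|f(x)-f(x^+)\|^2,\qquad \alpha=\mathbb P\big(y(x)\ne y(x^+)\big).$$

### 3.1 The Alignment Assumption and Its Limitations

For $\alpha=0$, Theorem 4.2 of Wang et al. (2022) states that
$$-\sqrt V-\tfrac12V-O(M^{-1/2})\le \mathcal L^\mu_{\rm CE}(f)+\log\tfrac MK-\mathcal L_{\rm NCE}(f)\le\sqrt V+O(M^{-1/2}).\tag{1}$$
Their Theorem 4.8 removes $V$ by assuming connected classes and $A=0$ at the minimizer. Connectivity does not imply $A=0$, as Theorem 5.1 will show. When $A>0$, the variance in (1) is left uncontrolled.

## 4 A Sharp Theory of Augmentation Overlap

All proofs are in Appendix A.

### 4.1 Gap Between the Two Risks

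We first measure how well the classes are connected.

**Definition 4.1 (Intra-class Spectral Gap).** Let $\gamma$ be the largest number in $[0,1]$ such that every bounded measurable real function $u$ satisfies
$$\tfrac12\mathbb E\big(u(x)-u(x^+)\big)^2\ge\gamma\,\mathbb E\big(u(x)-\mathbb E[u\mid y]\big)^2.$$

Applying this to each coordinate gives $A\ge\gamma V$ for every encoder. On a finite space with $\alpha=0$, we have $\gamma>0$ exactly when positive pairs connect each class. Conditional independence gives $\gamma=1$.

**Theorem 4.2 (General Encoders).** For every $f\in\mathcal F$ and any label noise,
$$V-A-\frac e2V\;\le\;\mathcal L^\mu_{\rm CE}(f)+\log\frac MK-\mathcal L_{\rm NCE}(f)\;\le\;V-A+\frac3M\;\le\;(1-\gamma)V+\frac3M .$$

The upper bound replaces $\sqrt V$ in (1) by $(1-\gamma)V$ and needs no label consistency. When $\alpha=0$ we have $A\le2V$, so the lower bound is also linear in $V$.

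### 4.2 Removing the Alignment Assumption

Define
$$\gamma_K=\frac{e^c-1}{e^c+K-1},\qquad R_K(\gamma)=\log\frac{K}{1+(K-1)\min\{\gamma,\gamma_K\}},\qquad \eta=c\alpha+\frac3{m-1}.$$

**Theorem 4.3 (Locally Optimal Encoders).** Let $K\ge3$. Every local minimizer $f$ of $\mathcal L_{\rm NCE}$ satisfies
$$\mathcal L^\mu_{\rm CE}(f)\le R_K(\gamma)+\frac6{M-1}+\min\Big\{\frac{e\,\eta}{|\gamma-\gamma_K|},\;2\sqrt{K\eta}\Big\}.$$
If $\gamma\ge\gamma_K$, then also $(\gamma-\gamma_K)V\le\eta$ and $\mathrm{Err}(f)\le30K\eta$.

This strengthens the optimal-encoder guarantee of Wang et al. (2022) in four ways:

1. it assumes no alignment, exact or approximate;
2. its right side does not involve the encoder, even through its contrastive risk;
3. it covers all local minimizers;
4. it allows label noise, at a linear cost when $\gamma\ne\gamma_K$.

The leading term cannot be improved.

**Theorem 4.4 (Sharpness).** Let $K\ge3$.

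(a) Every encoder satisfies $\mathcal L^\mu_{\rm CE}(f)\ge R_K(\gamma_K)$.

(b) For every $\gamma\in(0,1]$ there is a sequence of finite problems with $\alpha=0$, gap exactly $\gamma$, and $m,M\to\infty$, along which any global minimizers $f_n$ satisfy $\mathcal L^\mu_{\rm CE}(f_n)\to R_K(\gamma)$. Along this sequence, the upper bounds of Theorem 4.2 become equalities in the limit.

### 4.3 How Much Overlap Is Needed

For $\alpha=0$ and $m,M\to\infty$, the two theorems identify $R_K(\gamma)$ as the exact worst-case risk. Any positive gap beats the chance level $\log K$. The risk then decreases until $\gamma=\gamma_K$, where it reaches the best value available even with labels. The critical gap is about $0.17$, $0.017$ and $0.0017$ for $K=10$, $100$ and $1000$, far below the value $1$ given by conditional independence.

The order $1/K$ has a simple explanation. Spreading the classes to variance $V$ costs at least $\gamma V$ in alignment. It gains only $O(V/K)$ in the negative term, since only a $1/K$ fraction of the negatives share the anchor's class.

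## 5 Quantifying the Influence of Temperature

Let $\mathcal L^\beta_{\rm NCE}$ be the InfoNCE loss with every inner product multiplied by an inverse temperature $\beta>0$. The previous sections, like Wang et al. (2022), treat $\beta=1$.

### 5.1 The Exact Threshold for Perfect Alignment

For $s\ge0$ and $B\sim\mathrm{Binomial}(M,1/K)$, put
$$q_M(s)=\mathbb E\frac{Be^{cs}}{Be^{cs}+M-B},\qquad \theta_M(s)=\frac{Kq_M(s)-1}{K-1}.$$
We have $\theta_M(1)\le\gamma_K$ and $\theta_M(1)\to\gamma_K$ as $M\to\infty$ (Lemma A.2). A *simplex encoder* satisfies $f(x)=\nu_{y(x)}$ almost surely, where $\nu_1,\dots,\nu_K$ are unit vectors with pairwise inner products $-1/(K-1)$.

**Theorem 5.1 (Alignment Threshold).** Let $\alpha=0$, $\gamma>0$, $m\ge K\ge2$ and $\beta>0$.

(a) If $\gamma\ge\theta_M(\beta)$, the global minimizers of $\mathcal L^\beta_{\rm NCE}$ are exactly the simplex encoders. In particular, they have $A=V=\mathrm{Err}(f)=0$.

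(b) If $\gamma<\theta_M(\beta)$, no encoder with $A=0$ is a global minimizer.

Thus, for unrestricted encoders of dimension at least $K$, the alignment assumption of Wang et al. (2022) holds if and only if $\gamma\ge\theta_M(1)$.

### 5.2 Failure at Low Temperature

At $\beta=1$, the risk degrades gradually below the threshold. At low temperature it can be at chance level.

**Proposition 5.2 (Connected Classes with Chance-Level Risk).** Fix $K\ge2$ and $\beta>4$. There is a finite problem with $\alpha=0$, in which any two samples of the same class can form a positive pair, with the following property. For all sufficiently large $m$ and $M$, every global minimizer of $\mathcal L^\beta_{\rm NCE}$ has $\mu_1=\dots=\mu_K=0$, and every affine head on it has cross-entropy at least $\log K$. For any prescribed $\gamma\in(0,1)$, such a problem with gap $\gamma$ exists once $\beta$ is large enough.

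## 6 Conclusion

At unit temperature, augmentation overlap controls downstream risk without any alignment assumption, and the worst case is an explicit function of the spectral gap. Our results on minimizers concern the population loss, balanced classes and unrestricted encoders. Below the threshold, Theorem 4.3 bounds cross-entropy only, and it is informative when $\eta$ is small compared with $1/K$. We leave open the sharp risk below the threshold for $K=2$ and for $\beta\ne1$.

## Appendix A Omitted Proofs

### A.1 Notation and Basic Lemmas

For a pair $(x,x')$, write
$$G=f(x)^\top f(x'),\qquad H=\mathbf 1[y(x)=y(x')],\qquad C=cH-(c-1).$$
Then $C=\nu_{y(x)}^\top\nu_{y(x')}$ for a regular simplex $\nu_1,\dots,\nu_K\in\mathbb R^{K-1}$, and $\mathbb E_{x'\sim p}C=0$. Subscripts $+$ and $i$ denote evaluation at $(x,x^+)$ and $(x,x_i^-)$. Put $\bar\mu=\mathbb Ef(x)$ and
$$Z(x)=\mathbb E_{x'}e^{G},\qquad \hat Z=\frac1M\sum_ie^{G_i},\qquad \bar Z(x)=\frac1K\sum_ke^{f(x)^\top\mu_k}.$$
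Jensen's inequality gives $e^{f(x)^\top\bar\mu}\le\bar Z\le Z$. Since $\mathbb EG_+=1-A$ and $\mathbb Ef(x)^\top\mu_y=1-V$,
$$\mathcal L_{\rm NCE}=A-1+\mathbb E\log(M\hat Z),\qquad \mathcal L^\mu_{\rm CE}=V-1+\mathbb E\log(K\bar Z).\tag{2}$$

We also use the functions
$$q(s)=\frac{e^{cs}}{e^{cs}+K-1},\qquad \theta(s)=\frac{Kq(s)-1}{K-1},\qquad \ell(s)=-\log q(s).$$
The function $\theta$ is strictly increasing, with $\theta(0)=0$ and $\theta(1)=\gamma_K$. We have $\ell'=\theta-1$, so $\ell$ is decreasing, strictly convex, and $1$-Lipschitz on $[0,\infty)$. Define $s_\gamma\in[0,1]$ by $\theta(s_\gamma)=\min\{\gamma,\gamma_K\}$. Then $R_K(\gamma)=\ell(s_\gamma)$.

**Lemma A.1.** Let $\hat Y$ be the average of $n$ i.i.d. variables in $[1/e,e]$ with mean $z$. Then $\mathbb E[z/\hat Y]\le1+3/n$.

*Proof.* Each variable has variance at most $(e-z)(z-1/e)\le z(e+1/e-2)$. Take expectations in
$$\frac z{\hat Y}=2-\frac{\hat Y}z+\frac{(\hat Y-z)^2}{z\hat Y}$$
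and use $\hat Y\ge1/e$. This gives $\mathbb E[z/\hat Y]\le1+(e-1)^2/n$. ∎

**Lemma A.2.** Let $s\ge0$ and $v_i=e^{sC_i}/\sum_je^{sC_j}$. Every encoder satisfies
$$\mathbb E\sum_iv_i(C_i-G_i)=\theta_M(s)V-(1-\theta_M(s))\|\bar\mu\|^2.\tag{3}$$
Moreover,
$$\frac1K\le q_M(s)\le q(s)\le\frac{e^s}K,\qquad -\log q_M(s)\le\ell(s)+\frac{e^s-1}M.\tag{4}$$
In particular, $0\le\theta_M(s)\le\theta(s)<1$.

*Proof.* We omit the argument $s$. Draw an index $I$ with probabilities $v_i$. These probabilities depend only on $H_1,\dots,H_M$. Given $x$, the sample $x_I^-$ therefore has label $y(x)$ with probability $q_M$, and the other labels are equally likely. Given its label, it follows the class-conditional law. Its law is thus $\theta_M\,p(\cdot\mid y(x))+(1-\theta_M)p$. Hence $\mathbb EC_I=\theta_M$ and $\mathbb EG_I=\theta_M(1-V)+(1-\theta_M)\|\bar\mu\|^2$, which proves (3).

The map $b\mapsto be^{cs}/(be^{cs}+1-b)$ is concave and at least $b$ on $[0,1]$. Applying it to $B/M$ gives $1/K\le q_M\le q$. Also $Kq=e^s/\mathbb E_{x'}e^{sC}\le e^s$.

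By symmetry, $Kq_M=\mathbb E[Mv_1\mid H_1=1]$. Jensen's inequality gives
$$\frac1{Kq_M}\le\mathbb E\Big[\frac1{Mv_1}\,\Big|\,H_1=1\Big]=\frac1M+\frac{1-1/M}{Kq}.$$
Therefore $q/q_M\le1+(e^s-1)/M$. ∎

**Lemma A.3.** Let $v_i\propto e^{\beta C_i}$ and $w_i\propto e^{\beta G_i}$ be probability vectors, and put $\mathcal L_\triangle=-\beta+\mathbb E\log\sum_ie^{\beta C_i}$. Then
$$\mathcal L^\beta_{\rm NCE}(f)-\mathcal L_\triangle=\beta\big(A-\theta_M(\beta)V\big)+\beta\big(1-\theta_M(\beta)\big)\|\bar\mu\|^2+\mathbb E\,\mathrm{KL}(v\|w).\tag{5}$$

*Proof.* Expanding the divergence gives
$$\log\sum_ie^{\beta G_i}=\log\sum_ie^{\beta C_i}-\beta\sum_iv_i(C_i-G_i)+\mathrm{KL}(v\|w).$$
Take expectations, add $\beta(A-1)$, and apply (3) with $s=\beta$. ∎

### A.2 Proof of Theorem 4.2

By (2), the quantity to be bounded equals $V-A+\mathbb E\log(\bar Z/\hat Z)$.

**The upper bound.** By $\bar Z\le Z$, Jensen's inequality and Lemma A.1,
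$$\mathbb E\log(\bar Z/\hat Z)\le\log\mathbb E[Z/\hat Z]\le3/M.$$
The last inequality of the theorem is $A\ge\gamma V$.

**The lower bound.** For $a,t\in[-1,1]$ we have $e^t\le e^a+e^a(t-a)+\frac e2(t-a)^2$. Take $t=G$ and $a=f(x)^\top\mu_{y(x')}$, and average over $x'$. This gives $Z-\bar Z\le\frac e2V$. Since $\mathbb E\log\hat Z\le\mathbb E\log Z$,
$$\mathbb E\log\frac{\hat Z}{\bar Z}\le\mathbb E\frac{Z-\bar Z}{\bar Z}\le\frac e2V\,\mathbb Ee^{-f(x)^\top\bar\mu}.$$
Put $b=\|\bar\mu\|$. The variable $f(x)^\top\bar\mu$ lies in $[-b,b]$ and has mean $b^2$. Bounding the exponential by its chord gives $\mathbb Ee^{-f(x)^\top\bar\mu}\le\cosh b-b\sinh b\le1$. ∎

### A.3 Proof of Theorem 4.3

Here $w_i=e^{G_i}/\sum_je^{G_j}$. Since $K\ge3$, we have $c\le3/2$ and $C\ge-1/2$. Local optimality enters only through the next lemma.

**Lemma A.4.** Every local minimizer satisfies $\mathbb E\sum_iw_i(C_i-G_i)\ge A-\eta$.

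*Proof.* Fix $\xi_1,\dots,\xi_K\in\mathbb R^m$. Put
$$\Pi_x=I-f(x)f(x)^\top,\qquad r(x)=\Pi_x\xi_{y(x)},\qquad f_\tau=\frac{f+\tau r}{\sqrt{1+\tau^2\|r\|^2}}\in\mathcal F.$$
Then $f_\tau\to f$ uniformly as $\tau\to0$. Uniformly in $(x,x')$, we have $f_\tau(x)^\top f_\tau(x')=G+\tau D+\tau^2S+O(\tau^3)$, where
$$D=r(x)^\top f(x')+r(x')^\top f(x),\qquad S=r(x)^\top r(x')-\tfrac12G\big(\|r(x)\|^2+\|r(x')\|^2\big).$$
The coefficient of $\tau^2$ in $\mathcal L_{\rm NCE}(f_\tau)$ is nonnegative. The Hessian form of log-sum-exp is the variance under $w$, which is at most the second moment. Hence
$$\mathbb E\Big[-S_++\sum_iw_i\big(S_i+\tfrac12D_i^2\big)\Big]\ge0.\tag{6}$$

Now take $\xi_k=\Gamma\nu_k$, where $\Gamma$ is an $m\times(K-1)$ matrix of independent standard Gaussians. Then $\mathbb E_\Gamma\,\xi_j\xi_k^\top=(\nu_j^\top\nu_k)I$. Direct computation gives
$$\operatorname{tr}(\Pi_x\Pi_{x'})=m-2+G^2,\qquad \|\Pi_xf(x')\|^2=1-G^2,\qquad (\Pi_xf(x'))^\top\Pi_{x'}f(x)=-G(1-G^2).$$
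Consequently,
$$\mathbb E_\Gamma S=(m-1)(C-G)-C(1-G^2),\qquad \tfrac12\mathbb E_\Gamma D^2=(1-G^2)(1-CG).$$
Averaging (6) over $\Gamma$ yields
$$(m-1)\,\mathbb E\Big[C_+-G_+-\sum_iw_i(C_i-G_i)\Big]\le\mathbb E\big[C_+(1-G_+^2)\big]+\mathbb E\sum_iw_i(1-G_i^2)\big(1-C_i(1+G_i)\big).$$
The two terms on the right are at most $1$ and $2$. Finally, $\mathbb E[C_+-G_+]=A-c\alpha$. ∎

**Lemma A.5.** If $s\in[0,1]$ and $t\ge-2-cs$, then $c(1-s)(e^t-1-t)\le t(e^t-1)$.

*Proof.* The case $t=0$ is trivial. The function
$$\Lambda(z)=\coth z-\frac1z=\sum_{n\ge1}\frac{2z}{z^2+\pi^2n^2}$$
is odd and satisfies $0\le\Lambda(z)\le z/3$ for $z>0$. So for $t\ne0$,
$$\frac{e^t-1-t}{t(e^t-1)}=\frac12-\frac12\Lambda(t/2)\le\frac12+\frac{2+cs}{12}\le\frac23+\frac s8.$$
It remains to note that $c(1-s)(\frac23+\frac s8)\le(1-s)(1+\frac{3s}{16})\le1$. ∎

We now prove the theorem.

**Step 1: comparison with a scaled simplex.** Fix $s\in[0,1]$ with $\theta(s)\le\gamma$, and let $v$ be as in Lemma A.2. Write $q_M=q_M(s)$ and $\theta_M=\theta_M(s)$, and put
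$$\kappa=c(1-s),\qquad t_i=\log\frac{w_i}{v_i},\qquad J=\mathbb E\sum_i(w_i-v_i)t_i=\mathbb E\sum_iv_it_i(e^{t_i}-1).$$
Every summand of $J$ is nonnegative. Up to a term independent of $i$, we have $C_i-G_i=\kappa H_i-t_i$. Subtract (3) from Lemma A.4 and use $\sum_i(w_i-v_i)=0$ to get
$$(A-\theta_MV)+(1-\theta_M)\|\bar\mu\|^2+J\le\eta+\kappa\,\mathbb E\sum_iv_iH_i(e^{t_i}-1).\tag{7}$$
All three terms on the left are nonnegative, because $A\ge\gamma V\ge\theta_MV$.

We have $w_i\ge e^{-2}/M$ and $v_i\le e^{cs}/M$, so $t_i\ge-2-cs$. Lemma A.5 gives $\kappa\,\mathbb E\sum_iv_iH_i(e^{t_i}-1-t_i)\le J$. Combining this with (7),
$$\kappa\,\mathbb E\sum_iv_iH_it_i\ge-\eta.\tag{8}$$

**Step 2: passing to cross-entropy.** Condition on $(x,x_1^-)$ with $H_1=1$. Since the classes are balanced, the conditional mean of $Mv_1$ is $Kq_M$. For $Mw_1$, drop the first term of the denominator and apply Lemma A.1 to the other $M-1$ terms:
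$$\mathbb E[Mw_1\mid x,x_1^-]\le\frac{e^{G_1}}{Z(x)}\cdot\frac M{M-1}\Big(1+\frac3{M-1}\Big)\le\frac{e^{G_1}}{\bar Z(x)}\,e^{4/(M-1)}.$$
The log-sum inequality states that $\mathbb E[a\log(b/a)]\le\mathbb Ea\,\log(\mathbb Eb/\mathbb Ea)$ for positive variables $a,b$. Apply it conditionally, with $a=Mv_1$ and $b=Mw_1$. Given $H_1=1$, the anchor still has law $p$ and $G_1$ has mean $1-V$. Therefore
$$\begin{aligned}\mathbb E\sum_iv_iH_it_i&=\frac1K\mathbb E[Mv_1t_1\mid H_1=1]\\&\le q_M\Big(1-V-\mathbb E\log\bar Z-\log(Kq_M)+\frac4{M-1}\Big)\\&=q_M\Big(-\mathcal L^\mu_{\rm CE}(f)-\log q_M+\frac4{M-1}\Big).\end{aligned}$$
For $s<1$, combining this with (8) and (4) gives
$$\mathcal L^\mu_{\rm CE}(f)\le\ell(s)+\frac6{M-1}+\frac{K\eta}{c(1-s)}.\tag{9}$$

**Step 3: the square-root error.** If $K\eta\le1$, take $s=\min\{s_\gamma,1-\sqrt{K\eta}\}$ in (9). Then $\ell(s)\le\ell(s_\gamma)+\sqrt{K\eta}$, and the last term of (9) is at most $\sqrt{K\eta}$. If $K\eta>1$, then (2) gives $\mathcal L^\mu_{\rm CE}(f)\le\log K+1\le\ell(s_\gamma)+2$. In both cases the bound holds with $2\sqrt{K\eta}$.

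**Step 4: below the threshold.** Let $\gamma<\gamma_K$. On $[0,1]$ we have $\theta'=c^2q(1-q)\le cq\le ce/K$. Hence $\gamma_K-\gamma\le ce(1-s_\gamma)/K$. With $s=s_\gamma$, the last term of (9) is at most $e\eta/(\gamma_K-\gamma)$.

**Step 5: at or above the threshold.** Let $\gamma\ge\gamma_K$ and take $s=1$, so that $\kappa=0$. Then (7) gives $(\gamma-\gamma_K)V\le\eta$ and $J\le\eta$.

Since $J=\mathbb E[\mathrm{KL}(v\|w)+\mathrm{KL}(w\|v)]$, comparing (7) with (5) at $\beta=1$ gives $\mathcal L_{\rm NCE}(f)\le\mathcal L_\triangle+\eta$. By Jensen's inequality,
$$\mathcal L_\triangle\le-1+\log(M\,\mathbb E_{x'}e^C)=\log(M/K)+\ell(1).$$
For $\gamma>\gamma_K$, Theorem 4.2 now yields
$$\mathcal L^\mu_{\rm CE}(f)\le\ell(1)+\eta+\frac{(1-\gamma)\eta}{\gamma-\gamma_K}+\frac3M\le R_K(\gamma)+\frac\eta{\gamma-\gamma_K}+\frac3M.$$
This completes the cross-entropy bound.

For the classification error, put $h=G-C$ and let $w^\tau_i\propto e^{C_i+\tau h_i}$ be probability vectors. Differentiating $\sum_iw_i^\tau h_i$ in $\tau$ shows that $J=\mathbb E\int_0^1\mathrm{Var}_{w^\tau}(h)\,d\tau$. All these weights are at least $e^{-2}/M$, so
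$$J\ge e^{-2}\Big(1-\frac1M\Big)\,\mathbb E_x\mathrm{Var}_{x'\sim p}\,h(x,x').$$
Suppose $f(x)^\top\mu_k\ge f(x)^\top\mu_y$ for some $k\ne y$. Then the means of $h(x,\cdot)$ on classes $k$ and $y$ differ by at least $c\ge1$, so the variance of $h(x,\cdot)$ is at least $1/(2K)$. Therefore $\mathrm{Err}(f)\le4e^2KJ\le30K\eta$. ∎

### A.4 Proof of Theorem 4.4

(a) Apply Jensen's inequality to the $K-1$ wrong classes, and then to $x$:
$$\mathcal L^\mu_{\rm CE}(f)\ge\mathbb E\,\ell\big(f(x)^\top(\mu_y-\bar\mu)\big)\ge\ell\big(1-V-\|\bar\mu\|^2\big)\ge\ell(1-V).\tag{10}$$
The right side is at least $\ell(1)=R_K(\gamma_K)$.

(b) For $n\ge2$, let $p$ be uniform on $[K]\times[n]$, with the first coordinate as label. Take $M=n$ and $m=K(n+1)$. With probability $1-\gamma$ let $x^+=x$, and otherwise draw $x^+$ uniformly from the class of $x$. Then $\alpha=0$, and Definition 4.1 holds with equality for every $u$. So the gap is $\gamma$, and $A=\gamma V$.

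A global minimizer $f_n$ exists by compactness. Put $\sigma_n=1-V(f_n)\in[0,1]$ and
$$F(s)=\ell(s)-(1-\gamma)(1-s).$$
Since $F'=\theta-\gamma$, the unique minimizer of $F$ on $[0,1]$ is $s_\gamma$. Theorem 4.2 and (10) give
$$\mathcal L_{\rm NCE}(f_n)-\log(M/K)\ge F(\sigma_n)-3/n.$$

For comparison, take $g(x)=(\sqrt{s_\gamma}\,\nu_y,\sqrt{1-s_\gamma}\,\delta_x)$, where the vectors $\delta_x$ are orthonormal. Its alignment error is at most $\gamma(1-s_\gamma)$. Its function $Z$ is at most $e^{s_\gamma}/(Kq(s_\gamma))+e/(Kn)$, and the first term here is at least $1$. By (2) and Jensen's inequality,
$$\mathcal L_{\rm NCE}(g)-\log(M/K)\le F(s_\gamma)+1/n.$$

Hence $F(\sigma_n)\le F(s_\gamma)+4/n$, so $\sigma_n\to s_\gamma$. Now (10) and Theorem 4.3 give $\mathcal L^\mu_{\rm CE}(f_n)\to\ell(s_\gamma)$. We also have $\mathcal L_{\rm NCE}(f_n)-\log(M/K)\to F(s_\gamma)$. The difference of these limits is $(1-\gamma)(1-s_\gamma)$, which is the limit of $(1-\gamma)V(f_n)$. ∎

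### A.5 Proof of Theorem 5.1

Since $\alpha=0$, every simplex encoder has loss $\mathcal L_\triangle$.

(a) All three terms on the right of (5) are nonnegative. So simplex encoders are minimizers, and every minimizer has $\bar\mu=0$ and $v=w$ almost surely. The latter gives $G_1-C_1=G_2-C_2$ almost surely. These two variables are independent given $x$, so $G(x,\cdot)-C(x,\cdot)$ is almost surely constant. Its mean is $f(x)^\top\bar\mu=0$, and hence $G=C$ almost everywhere. Averaging over pairs of classes gives $\mu_j^\top\mu_k=\nu_j^\top\nu_k$. In particular $\|\mu_k\|=1$, so $f=\mu_y$ almost surely.

(b) If $A=0$, then $V=0$ because $\gamma>0$, and (5) gives $\mathcal L^\beta_{\rm NCE}(f)\ge\mathcal L_\triangle$. It suffices to find an encoder with smaller loss.

Since $\gamma<\theta_M(\beta)<1$, some bounded $u$ violates the inequality of Definition 4.1 with constant $\theta_M(\beta)$. As $\alpha=0$, subtracting its class means changes neither side. After rescaling,
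$$\mathbb E[u\mid y]=0,\qquad \mathbb Eu^2=1,\qquad \lambda:=\tfrac12\mathbb E(u(x)-u(x^+))^2<\theta_M(\beta).$$
For small $\tau$, let $g_\tau(x)=(\sqrt{1-\tau^2u(x)^2}\,\nu_y,\ \tau u(x))\in\mathbb R^K\subseteq\mathbb R^m$. This encoder has $A=\lambda\tau^2+O(\tau^4)$, $V=\tau^2+O(\tau^4)$ and $\|\bar\mu\|^2=O(\tau^4)$. Also $G-C=O(\tau^2)$ uniformly, so $\mathrm{KL}(v\|w)=O(\tau^4)$. By (5),
$$\mathcal L^\beta_{\rm NCE}(g_\tau)-\mathcal L_\triangle=\beta\big(\lambda-\theta_M(\beta)\big)\tau^2+O(\tau^4),$$
which is negative for small $\tau\ne0$. ∎

### A.6 Proof of Proposition 5.2

**The construction.** Let $x=(k,z)$ be uniform on $[K]\times\{\pm1\}^d$, with label $k$. To obtain $x^+$, keep $k$ and resample each bit independently with probability $\gamma\in(0,1)$. Let $Tu(x)=\mathbb E[u(x^+)\mid x]$.

Decompose $L^2(p)$ orthogonally into the constants, the space $E_0$ of centered functions of the label, and the spaces
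$$E_j=\operatorname{span}\Big\{\mathbf 1[y=k]\prod_{a\in U}z_a:\ k\in[K],\ U\subseteq[d],\ |U|=j\Big\},\qquad 1\le j\le d.$$
The operator $T$ acts on $E_j$ as $(1-\gamma)^j$, so the gap is $\gamma$.

For $m\ge Kd$, let $f^0(k,z)$ place $z/\sqrt d$ in the $k$-th of $K$ disjoint coordinate blocks. Its kernel is $G^0=H\,z^\top z'/d$, and all its coordinates lie in $E_1$.

**A lower bound on the loss.** Let $v_i\propto e^{\beta G_i^0}$ be a probability vector, and put $W_M(x,x')=\mathbb E[Mv_1\mid x,\ x_1^-=x']$. View $W_M$ as an integral operator on $L^2(p)$. By convexity of log-sum-exp, every $f\in\mathcal F$ satisfies
$$\mathcal L^\beta_{\rm NCE}(f)-\mathcal L^\beta_{\rm NCE}(f^0)\ge\beta\big(Q(f)-Q(f^0)\big),\qquad Q(f)=\sum_{a=1}^m\langle f_a,(I-T+W_M)f_a\rangle.\tag{11}$$
Here $f_a$ are the coordinates of $f$, and we used $\sum_a\|f_a\|_{L^2}^2=1$.

**The spectrum.** The law of $G^0(x,x_i^-)$ does not depend on $x$, so $W_M$ is a function of $G^0$. It is thus constant across classes, and within each class it is the same permutation-invariant convolution kernel. It therefore acts as a scalar on each $E_j$, and it fixes the constants.

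Put $\rho=\cosh^d(\beta/d)$. By the law of large numbers and bounded convergence, $W_M\to Ke^{\beta G^0}/(\rho+K-1)$ as $M\to\infty$. The eigenvalues of this limit on $E_0$ and on $E_j$, $j\ge1$, are
$$\omega_0=\frac{\rho-1}{\rho+K-1},\qquad \omega_j=\frac{\rho\tanh^j(\beta/d)}{\rho+K-1}>0.$$
So the eigenvalues of $I-T+W_M$ tend to $1$, $\omega_0$ and $1-(1-\gamma)^j+\omega_j$. Suppose that
$$\gamma+\omega_1<\omega_0\qquad\text{and}\qquad\omega_1<\gamma(1-\gamma).\tag{12}$$
Then, for all large $M$, the eigenspace of the smallest eigenvalue is exactly $E_1$. By (11), $f^0$ is a global minimizer, and every global minimizer has all its coordinates in $E_1$. Its class means therefore vanish. For an affine head with bias $b$, Jensen's inequality within each class bounds the cross-entropy below by $\log\sum_ke^{b_k}-\frac1K\sum_kb_k\ge\log K$.

**Choice of parameters.** For fixed $\beta>4$, let $d\to\infty$ and take $\gamma=\omega_0/2$. Then $\omega_0\sim\beta^2/(2dK)$ and $\omega_1\sim\beta/(dK)$. So $\gamma\to0$ and $\omega_1/\gamma\to4/\beta<1$, which gives (12) for large $d$.

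For prescribed $\gamma\in(0,1)$, take $d=\lceil\beta^{3/2}\rceil$ and let $\beta\to\infty$. Then $\beta/d\to0$ and $\log\rho\sim\beta^2/(2d)\to\infty$. Hence $\omega_0\to1$ and $\omega_1\to0$, and (12) holds for large $\beta$. ∎
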